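# THE LIMITS OF IMPORTANCE SAMPLING FOR A TABLE OF EXTREME QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glynn's exponential twist for the $(1-e^{-\beta m})$-quantile of a sum of $m$ i.i.d. random variables does not depend on $m$, so one set of simulated paths yields these quantiles for all $m\le M$. We determine how much an arbitrary distribution on paths can improve on this twist, for the same estimator, when the twisted summands have a bounded density and exponential moments. The largest factor by which all $M$ variances can be reduced together is $1+(4\log 2+o(1))/\log M$, whatever $\beta$ and the law of the summands. Unequal gains of this order are governed by the blow-up of a Riccati equation. For an arbitrary finite set of values of $m$, the best common reduction in second moment is, up to constants, the reciprocal of a return probability of simple random walk.

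**Keywords:** quantiles, importance sampling, exponential twisting, lower bounds.

## 1 Introduction

Let $Y_1,Y_2,\ldots$ be i.i.d. real random variables with partial sums $S_m$. Fix $\beta>0$, and let $\alpha_m$ be the quantile of $S_m$ at level
$$p_m=1-e^{-\beta m}.$$
We call $(\alpha_1,\ldots,\alpha_M)$ a *table*, and its indices *rows*. Our problem is to compute the table from a single set of independent simulated paths.

Glynn (1996), whose motivations include tables of critical values, estimates $\alpha_m$ by twisting the $Y_i$'s exponentially and inverting the weighted empirical tail. His Theorem 2 shows that the scaled variance decays at exponential rate at least $2\beta$, against $\beta$ for ordinary sampling. Li, Kaplan and Nakayama (2024) analyze this regime further. The twisting parameter is the same for every $m$, so the method delivers the whole table at once.

For a single row one can do much better. Twisting is asymptotically optimal among i.i.d. and homogeneous Markov samplers (Bucklew, Ney and Sadowsky (1990), Sadowsky (1993)), but its relative variance grows like $\sqrt m$. Blanchet, Leder and Glynn (2009) remove this growth with a state-dependent sampler aimed at one horizon. In a Gaussian small-noise setting, Li, Reimann, Schorlepp and Stadler (2026) make the relative variance vanish, up to a truncation, by fitting the sampler to one event. For general samplers, Guyader and Touchette (2020) characterize efficiency on the logarithmic scale, which does not detect such factors. The closest work on sharing a sampler is that of Glasserman and Juneja (2008). They consider many thresholds for one sum, and find that mixtures of twists are far better than a single twist.

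For a table the answer is quite different. Let $R_m(Q)$ be the variance in row $m$ under twisting, divided by that under a path distribution $Q$. Under assumption (A) below, we prove that
$$\sup_Q\ \min_{1\le m\le M}R_m(Q)=1+\frac{4\log 2+o(1)}{\log M}.\tag{1}$$
Here $Q$ may have any dependence structure, and may be designed with knowledge of $M$ and of all the quantiles. Relation (1) is a special case of Theorem 2, which determines the attainable continuous profiles of gains of order $1/\log M$. Theorem 1 describes the attainable reductions in second moment, up to constant factors, for any finite set of rows.

All the results concern Glynn's estimator with i.i.d. replications, without control variates or stratification. The samplers we construct serve to show that the lower bounds are sharp. They use the exact quantiles, and we make no claim about their cost.

## 2 The Basic Identity

Write $P^\circ$ for the original law of the sequence, and set $\phi(t)=\log E^\circ e^{tY_1}$. We assume the following throughout.

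**(A)** *There is a $\theta>0$, interior to the set where $\phi$ is finite, with $\theta\phi'(\theta)-\phi(\theta)=\beta$. The twisted law $e^{\theta y-\phi(\theta)}P^\circ(Y_1\in dy)$ has a bounded density.*

Let $P$ and $E$ refer to Glynn's sampler, under which the $Y_i$'s are i.i.d. with the twisted law. Put
$$a=\phi'(\theta),\qquad v=\phi''(\theta),\qquad W_m=S_m-ma,\qquad b_m=\alpha_m-ma,$$
and $\mathcal F_m=\sigma(Y_1,\ldots,Y_m)$. On $\mathcal F_m$ we have $dP^\circ/dP=e^{-\beta m-\theta W_m}$. Constants $C$, and those implicit in $\asymp$, depend only on $\beta$ and the law of $Y_1$ unless indicated otherwise.

A *sampler* is a probability $Q$ on $\mathbb R^M$ with respect to which the original law of $(Y_1,\ldots,Y_M)$ is absolutely continuous. Let $L_m=dP^\circ/dQ$ on $\mathcal F_m$. Given $n$ independent paths from $Q$, Glynn's preferred estimator of $\alpha_m$ is
$$\inf\Big\{x:\ \frac1n\sum_{i=1}^nL_m^{(i)}I(S_m^{(i)}>x)\le1-p_m\Big\}.$$
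The variance constant in its central limit theorem (Glynn (1996); see also Chu and Nakayama (2012)) is $e^{-2\beta m}V_m(Q)/F_m'(\alpha_m)^2$, where $F_m$ is the original distribution function of $S_m$ and
$$V_m(Q)=e^{2\beta m}E_Q[L_m^2I(S_m>\alpha_m)]-1 .$$
Only $V_m(Q)$ depends on the sampler, and it is defined even where the conditions for that theorem fail. We therefore measure the gains in variance and in second moment by
$$R_m(Q)=\frac{V_m(P)}{V_m(Q)},\qquad s_m(Q)=\frac{1+V_m(P)}{1+V_m(Q)}.$$
By Jensen's inequality, weighting row $m$ by $L_M$ in place of $L_m$ cannot reduce its variance. Our lower bounds on variance thus cover that choice too.

Let $g_l$ be the density of $W_l$ under $P$, and let $\psi_l$ be the $N(0,lv)$ density. For summands with a bounded density and a finite third moment, the local limit theorem gives $\sup|g_l-\psi_l|\le C/l$ (Feller (1971), Section XVI.2). Since $|\psi_l'|\le C/l$,
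$$g_l\le C/\sqrt l,\qquad |g_l(x+z)-\psi_l(x)|\le C(1+|z|)/l .\tag{2}$$
The definition of $\alpha_m$ says that $E[e^{-\theta W_m}I(W_m>b_m)]=1$. The left side is monotone in $b_m$, so (2) yields
$$b_m<0,\qquad b_m=-\theta^{-1}\log(\theta\sqrt{2\pi vm})+o(1).\tag{3}$$

Set
$$k_m=e^{-\theta(W_m-b_m)}I(W_m>b_m),\qquad D_m=\frac{k_m^2}{Ek_m^2},\qquad \kappa_m=\frac{Ek_m^2}{(Ek_m)^2}>1 .$$
By (2) and (3), for $r=1,2$,
$$0<Ek_m^r=\frac{\psi_m(0)}{r\theta}\Big(1+O\Big(\frac{\log 2m}{\sqrt m}\Big)\Big).\tag{4}$$
In particular $\kappa_m\sim\theta\sqrt{\pi vm/2}$ and $D_m\le C\sqrt m$. Let $P_m$ and $E_m$ refer to the probability $D_m\,dP$. Under $P_m$, the variable $W_m-b_m$ is positive, with density at most $Ce^{-2\theta z}$. Hence
$$E_m|W_m|^q\le C_q(\log 2m)^q.\tag{5}$$

Given a sampler $Q$, let $G_m$ be the $P$-density of the absolutely continuous part of $Q$ on $\mathcal F_m$. Under $P$, this is a strictly positive supermartingale with $G_0=1$, and $L_m=e^{-\beta m-\theta W_m}/G_m$ a.s. As $Ek_m=e^{\theta b_m}$, we obtain the basic identity
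$$V_m(Q)=\kappa_mE_m[1/G_m]-1,\qquad s_m(Q)=1/E_m[1/G_m].\tag{6}$$

To improve row $m$, then, a sampler must make $G_m$ large when $S_m$ is close to $\alpha_m$. It is limited by the optional stopping theorem for randomized stopping times: if $\zeta_m\ge0$ is adapted and $\sum_m\zeta_m\le1$ a.s., then
$$E\sum_m\zeta_mG_m\le1.\tag{7}$$
Indeed, $\sum_{i\le m}\zeta_iG_i+(1-\sum_{i\le m}\zeta_i)G_m$ is a supermartingale. Both of our lower bounds come from suitable choices of $\zeta$.

We need to know how the rows interact. Let $u_l=\binom{2l}{l}4^{-l}$ be the probability that simple random walk is at the origin at time $2l$. Define
$$K(m,j)=\frac{u_{j-m}}{u_j}\asymp\sqrt{\frac j{j-m+1}}\quad(1\le m\le j),$$
$$\Gamma(m,j)=E[D_mD_j]-1,\qquad c=4\log2 .$$

**Lemma 1** *(i) For $m\le j$, $E[D_j|\mathcal F_m]\le CK(m,j)$.*

*(ii) For $m<j$,*
$$\Big|E[D_j|\mathcal F_m]-\sqrt{\frac j{j-m}}\exp\Big(-\frac{W_m^2}{2v(j-m)}\Big)\Big|\le\frac{C\sqrt j\log 2j}{j-m}.$$
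*In particular, for $j\ge2m$,*
$$|E[D_j|\mathcal F_m]-1|\le C\Big(\frac{m+W_m^2}j+\frac{\log 2j}{\sqrt j}\Big).\tag{8}$$

*(iii) The sums $\sum_{j\ge1}|\Gamma(m,j)|/j$ are bounded in $m$ and tend to $c$ as $m\to\infty$. Moreover,*
$$\lim_{\rho\to\infty}\ \lim_{m\to\infty}\sum_{m/\rho\le j\le\rho m}\frac{\Gamma(m,j)}j=c .$$

**Proof:** For $m<j$,
$$E[k_j^2|\mathcal F_m]=\int_0^\infty e^{-2\theta z}g_{j-m}(b_j+z-W_m)\,dz .$$
By (2) and (3), this is at most $C/\sqrt{j-m}$, and it equals
$$\frac{\psi_{j-m}(W_m)}{2\theta}+O\Big(\frac{\log 2j}{j-m}\Big).$$
Division by (4) gives (i) and (ii). The case $m=j$ of (i) is the bound $D_m\le C\sqrt m$.

For (iii), take the $P_m$-expectation in (ii), using (5) and $1-e^{-z^2}\le|z|$. For $m<j$ this gives
$$\Gamma(m,j)=\Gamma(j,m)=\Big(1-\frac mj\Big)^{-1/2}-1+O\Big(\frac{\sqrt j\log 2j}{j-m}\Big).$$
In $\sum_j\Gamma(m,j)/j$, the error terms from both sides of the diagonal and the diagonal term have total absolute value $O(m^{-1/2}\log^22m)$. The main terms are non-negative. They form Riemann sums, with monotone integrands, for
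$$\int_0^1\big((1-s)^{-1/2}-1\big)\frac{ds}s\qquad\text{and}\qquad\int_1^\infty\big((1-1/s)^{-1/2}-1\big)\frac{ds}s .$$
The two integrals are equal. Substituting $s=1-w^2$ in the first gives $\int_0^12\,dw/(1+w)=2\log2$. □

## 3 Mixture Distributions for an Arbitrary Set of Rows

We begin with gains that may be large, and ignore constant factors. For a non-empty set $A\subseteq\{1,\ldots,M\}$, let $h(A)$ be the probability that simple random walk is at the origin at time $2m$ for some $m\in A$. For a probability vector $\nu$ on $\{1,\ldots,M\}$, write
$$K\nu(m)=\sum_{j=m}^MK(m,j)\nu_j .$$
The kernel $K$ is the Martin kernel of the return times. The first- and last-visit arguments below are classical in that setting; see Benjamini, Pemantle and Peres (1995).

**Theorem 1** *Assume (A). There is a constant $C$, not depending on $M$, for which the following hold.*

*(a) For each sampler $Q$ there is a probability vector $\nu$ with $s_m(Q)\le C\,K\nu(m)$ for all $m\le M$.*

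*(b) For each probability vector $\nu$ there is a sampler $Q$ with $s_m(Q)\ge K\nu(m)/C$ for all $m\le M$.*

*(c) For each non-empty $A\subseteq\{1,\ldots,M\}$,*
$$\frac1{Ch(A)}\le\sup_Q\min_{m\in A}s_m(Q)\le\frac C{h(A)} .$$

**Proof:** Call a vector $\mu\ge0$ *admissible* if $\sum_{m\le j}\mu_mK(m,j)\le1$ for every $j\le M$. Fix such a $\mu$ and a sampler $Q$. By Lemma 1(i), $E_m\sum_{i\le m}\mu_iD_i\le C_1$ for a constant $C_1$. By (6) and two applications of Markov's inequality, the event
$$B_m=\Big\{\sum_{i\le m}\mu_iD_i\le4C_1,\quad G_m\ge s_m(Q)/2\Big\}$$
has $P_m$-probability at least $1/4$. Take $\zeta_m=\mu_mD_mI(B_m)/(4C_1)$. Considering the last $m$ for which $B_m$ occurs shows that $\sum_m\zeta_m\le1$. So (7) gives
$$\sum_m\mu_ms_m(Q)\le32C_1.\tag{9}$$
This holds for all admissible $\mu$. By linear programming duality there is a $\nu\ge0$, of total mass at most $32C_1$, with $\sum_{j\ge m}K(m,j)\nu_j\ge s_m(Q)$ for all $m$. Normalizing $\nu$ proves (a).

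For (b), let $\hat D_j=e^{-\theta|W_j-b_j|}/Ee^{-\theta|W_j-b_j|}$. The denominator is at most $C/\sqrt j$. For $m\le j$ put $l=j-m$. Then (3) gives
$$|b_j-b_m|\le C+C\log(j/m)\le C\sqrt{l+1}.$$
Hence $Ee^{-\theta|W_l+b_m-b_j|}\ge1/(C\sqrt{l+1})$. This follows from (2) for large $l$, and from positivity for bounded $l$. By the triangle inequality,
$$E[\hat D_j|\mathcal F_m]\ge k_mK(m,j)/C .$$
Now use the defensive mixture (Hesterberg (1995))
$$\frac{dQ}{dP}=\frac12+\frac12\sum_j\nu_j\hat D_j .$$
It has $G_m\ge k_m\,K\nu(m)/C$. Since $E_m[1/k_m]=Ek_m/Ek_m^2\le C$, part (b) follows from (6).

For (c), call $m$ a *visit* if the simple random walk is at the origin at time $2m$. Let $\mu_m$ be the probability that $m$ is the first visit in $A$. The Markov property gives $\sum_{m\le j}\mu_mu_{j-m}\le u_j$. Thus $\mu$ is admissible with mass $h(A)$, and (9) yields the upper bound.

For $j\in A$, let $e_j$ be the probability of no later visit in $A$, given that $j$ is a visit. Decomposing by the last visit in $A$ gives
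$$\sum_{j\in A}u_je_j=h(A),\qquad \sum_{j\in A,\ j\ge m}u_{j-m}e_j=1\quad(m\in A).$$
So $\nu_j=u_je_j/h(A)$ is a probability vector on $A$, and $K\nu=1/h(A)$ on $A$. Part (b) gives the lower bound. □

For example, let $A\subseteq[M/2,M]$ be a progression of $\ell$ rows with spacing $d$. The mean number of visits in $A$ is of order $\ell/\sqrt M$, and it is at most $h(A)\sum_{i<\ell}u_{id}$. If the progression is continued to $2\ell$ terms, the mean keeps its order and is at least this product. Since $\sum_{i<\ell}u_{id}\asymp1+\sqrt{\ell/d}$, Theorem 1 gives
$$\inf_Q\max_{m\in A}\,(1+V_m(Q))\asymp\min(\ell,\sqrt{\ell d}).$$
Thus $\ell$ consecutive rows force a relative second moment of order $\sqrt\ell$. This interpolates between the bounded relative error available for one row and the order $\sqrt M$ given by twisting.

## 4 A Candidate Perturbation

For the full table, Theorem 1 leaves open a gain by a constant factor. The following informal calculation suggests what is really possible. Put
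$$T=\log M,\qquad t_j=(\log j)/T .$$
Given a continuous function $x\ge0$, try $dQ/dP\approx1+X$, where
$$X=\frac1T\sum_jx(t_j)\frac{D_j-1}j .$$
Expanding $1/G_m$ to second order and using Lemma 1(iii), one expects
$$E_m[1/G_m]\approx1-\frac cT\Big(x(t_m)-\int_0^{t_m}x(t)^2dt\Big).$$
The perturbation at a given scale helps the rows of that scale, but the noise it adds to the likelihood ratio remains in all later rows. To gain $cf(t_m)/T$ in row $m$, we need $x\ge y+f$, where $y(t)=\int_0^tx^2$. The smallest such $x$ leads to the equation
$$y'=(y+f)_+^2,\qquad y(0)=0.\tag{10}$$

Section 5 proves that (10) describes the true limit for all samplers, including those far from $P$. Two lemmas are needed. The first uses Kac's moment method and the martingale decomposition familiar from the theory of mixingales (McLeish (1975)).

**Lemma 2** *Let $x_1,\ldots,x_m\ge0$ be constants and set $X_m=\sum_{j\le m}x_j(D_j-1)/j$. Put $x^*=\max_jx_j$ and $\omega^2=\sum_k\bar x_k^2$, where $\bar x_k$ is the largest $x_j$ with $2^k\le j<2^{k+1}$, or $0$ if there is none. Then, for all integers $q\ge2$ and all $\eta>0$,*
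$$E|X_m|^q+E_m|X_m|^q\le C_q\,\omega^q,\tag{11}$$
$$E_mX_m^2\le(c+\eta)\sum_{j\le m}\frac{x_j^2}j+C_\eta(x^*)^2.\tag{12}$$

**Proof:** For $j_1\le\cdots\le j_r$, repeated use of Lemma 1(i) gives
$$E[D_{j_1}\cdots D_{j_r}]\le\prod_{i<r}CK(j_i,j_{i+1}).$$
Also, $\sum_{i=l}^jK(i,j)/i\le C(1+\log(j/l))$. Expanding the $q$'th power, ordering the indices, and summing from the smallest index upward, we obtain for all $1\le l\le l'$
$$E\Big[(1+D_{l'})\Big(\sum_{j=l}^{l'}\frac{D_j}j\Big)^q\Big]\le C_q\big(1+\log(l'/l)\big)^q.\tag{13}$$

We first prove (11) under $P$. Let $\xi_k$ be the part of $X_m$ with $2^k\le j<2^{k+1}$. Let $\mathcal H_k=\mathcal F_{2^{k+1}}$ for $k\ge0$, and let $\mathcal H_k$ be trivial for $k<0$. In the norm of $L^q(P)$,
$$\|E[\xi_k|\mathcal H_{k-r}]\|_q\le C_q\,\bar x_k\,2^{-r/3}\qquad(r\ge0).$$
For $r\le1$ this follows from (13). For $2\le r\le k$ it follows from (8) and $\|W_l^2\|_q\le C_ql$. For $r>k$ the left side is zero. Now write
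$$X_m=\sum_{r\ge0}\sum_k\big(E[\xi_k|\mathcal H_{k-r}]-E[\xi_k|\mathcal H_{k-r-1}]\big).$$
For fixed $r$ the inner terms are martingale differences. By the Burkholder and Minkowski inequalities, their sum has norm at most $C_q2^{-r/3}\omega$. Thus $\|X_m\|_q\le C_q\omega$.

To pass to $P_m$, fix $\rho\ge2$ and write $X_m=X'+X''$, where $X'$ contains the terms with $j\le m/\rho$. By (13), the $L^q(P_m)$ norm of $X''$ is at most $C_{q,\rho}\,x^*$. By Lemma 1(ii), the $P$-density of $P_m$ on $\mathcal F_{\lfloor m/\rho\rfloor}$ is at most
$$(1-1/\rho)^{-1/2}+C(\log 2m)/\sqrt m.\tag{14}$$
Taking $\rho=2$ and applying the bound under $P$ to $X'$ completes (11).

Finally, $x_ix_j\le(x_i^2+x_j^2)/2$ and Lemma 1(iii) give
$$E(X')^2\le\sum_{i\le m}\frac{x_i^2}i\sum_{j\ge1}\frac{|\Gamma(i,j)|}j\le(c+\eta)\sum_{i\le m}\frac{x_i^2}i+C_\eta(x^*)^2 .$$
Choose $\rho$ so that (14) is at most $1+\eta$ for all large $m$. For such $m$, (12) follows from
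$$X_m^2\le(1+\eta)(X')^2+(1+1/\eta)(X'')^2$$
after renaming $\eta$. For the finitely many remaining $m$, we have $|X_m|\le C_\eta x^*$. □

The first few rows are not covered by the asymptotics of Lemma 1. The next lemma lets us improve them at almost no cost to the others.

**Lemma 3** *For every $m_0\ge1$ and $\varepsilon>0$ there is a bounded function $H$ of finitely many $Y_i$'s such that $EH=0$, $E_mH=1$ for $m\le m_0$, and $E_mH\ge-\varepsilon$ for all $m$.*

**Proof:** By (3), $\min_j\alpha_j/j$ is attained and equals $a-\eta$ for some $\eta>0$. We have $P(Y_1\le a-\eta)>0$, since otherwise $S_j>\alpha_j$ a.s. for the minimizing $j$. For $l\ge m_0$, put
$$B=\{Y_i\le a-\eta\ \text{ for all } i\le l\},\qquad H=1-I(B)/P(B).$$
Then $EH=0$ and $E_mH=1-E[D_m|B]$. If $m\le l$, then $D_m=0$ on $B$, so $E_mH=1$.

Suppose that $l<m\le l^{3/2}$, with $l$ large. On $B$, $D_m>0$ requires $W_m-W_l>\eta l/2$. By the fourth moment bound, this has probability at most $Cm^2/l^4\le C/l$. Since $D_m\le Cl^{3/4}$, we get $E[D_m|B]\le Cl^{-1/4}$.

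If $m>l^{3/2}$, Lemma 1(ii) gives $E[D_m|B]\le1+o(1)$ as $l\to\infty$, uniformly in $m$. It remains to take $l$ large. □

## 5 Asymptotic Analysis of the Full Table

For a continuous function $f$ on $[0,1]$, define
$$\Delta_M(f)=\sup_Q\ \min_{1\le m\le M}\Big\{\frac{\log M}{4\log2}\big(R_m(Q)-1\big)-f\Big(\frac{\log m}{\log M}\Big)\Big\}.$$
This is the largest margin by which a single sampler can exceed the profile of gains $f$ in every row. Let $\Delta(f)$ be the supremum of the real numbers $z$ for which (10), with $f+z$ in place of $f$, has a finite solution on all of $[0,1]$.

For the constant profile $z>0$, the solution of (10) is $z/(1-zt)-z$, and for $z\le0$ it is zero. So $\Delta(0)=1$, and comparison shows that $\Delta(f)$ is always finite.

**Theorem 2** *Assume (A). For every continuous $f$ on $[0,1]$,*
$$\lim_{M\to\infty}\Delta_M(f)=\Delta(f).$$
*In particular, (1) holds.*

**Proof:** Since $\Delta_M(f+z)=\Delta_M(f)-z$, it suffices to establish two assertions about the solution $y$ of (10).

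(I) If $y$ blows up at some $t^*\le1$, then $\limsup\Delta_M(f)\le0$.

(II) If $y$ is finite on $[0,1]$, then $\liminf\Delta_M(f)\ge0$.

In both cases put $x=(y+f)_+$, so that $y'=x^2$. Constants may now depend on $f$. Error terms are uniform in the row and in the sampler.

*Proof of (I).* We construct weights $\lambda_j$ on the rows, and use (7) to bound the weighted average of $E_j[1/G_j]$ from below.

*Step 1: the weights.* Near $t^*$ we have $(1/y)'=-1+O(1/y)$. Hence $x(t)$ and $y(t)$ both equal $1/(t^*-t)+O(1)$ on $[0,t^*)$. Put
$$\Lambda(t)=\exp\Big(-2\int_0^tx\Big)\asymp(t^*-t)^2,\qquad\lambda=-\Lambda'=2x\Lambda .$$
Then $\lambda$ is a probability density on $[0,t^*)$, and it vanishes wherever $x\ne y+f$. Integration by parts gives
$$\int\lambda y=\int\Lambda x^2=\frac12\int\lambda x=\frac12\int\lambda(y+f).$$
Therefore $\int\lambda y=\int\lambda f$. Denote this common value by $\bar f$.

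Let $d_j=t^*T-\log j$, and let $J\le M$ be the largest $j$ with $d_j\ge T^{1/3}$. Define
$$x_j=\frac{x(t_j)}T,\qquad\gamma_j=\frac{2x_j}j,\qquad\Lambda_j=\prod_{i<j}(1-\gamma_i),\qquad\lambda_j=\gamma_j\Lambda_j$$
for $j\le J$, and define $\Lambda_{J+1}$ by the same product. We have $x_j=1/d_j+O(1/T)\le C/d_j$. So, for large $M$,
$$\gamma_j(1+D_j)\le\frac C{d_j\sqrt j}\le\frac12.\tag{15}$$
Comparison with integrals gives
$$\sum_{i<j}\frac1{id_i}=\log\frac{d_1}{d_j}+O(1),\qquad\sum_{i\le j}\frac1{id_i^2}\le\frac C{d_j}.$$
Consequently,
$$\Lambda_j\asymp\frac{d_j^2}{T^2},\qquad\lambda_j\le\frac{Cd_j}{jT^2},\qquad1-\sum_{j\le J}\lambda_j=\Lambda_{J+1}=O(T^{-4/3}).\tag{16}$$

We claim that
$$\sum_{j\le J}\lambda_jf(t_j)\to\bar f,\qquad T\sum_{j\le J}\lambda_j\sum_{i\le j}\frac{x_i^2}i\to\bar f.\tag{17}$$
The measure with mass $1/(jT)$ at $t_j$ converges to Lebesgue measure. Hence, uniformly over $t_j\le t^*-\varepsilon$,
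$$\Lambda_j-\Lambda(t_j)\to0,\qquad T\sum_{i\le j}x_i^2/i-y(t_j)\to0 .$$
By (16), the indices with $t_j>t^*-\varepsilon$ contribute at most $C\varepsilon+o(1)$ in absolute value to either expression in (17). The two limits are therefore $\int\lambda f$ and $\int\lambda y$, as claimed.

*Step 2: the stopping rule.* Define the adapted variables
$$Z_j=\prod_{i<j}(1-\gamma_iD_i),\qquad U_j=\frac{Z_j}{\Lambda_j},\qquad\zeta_j=\gamma_jD_jZ_j=\lambda_jD_jU_j .$$
By (15), $\zeta_j\ge0$ and $\sum_{j\le J}\zeta_j=1-Z_{J+1}\le1$. For any sampler,
$$\frac1{G_j}+U_jG_j\ge2\sqrt{U_j}=1+U_j-(1-\sqrt{U_j})^2 .$$
Multiply by $\lambda_jD_j$, sum over $j\le J$, take expectations, and apply (7). The result is
$$\sum_{j\le J}\lambda_jE_j[1/G_j]\ge1-\Lambda_{J+1}-EZ_{J+1}-\sum_{j\le J}\lambda_jE_j(1-\sqrt{U_j})^2.\tag{18}$$
The right side no longer involves the sampler.

*Step 3: evaluating the bound.* Let $X_j=\sum_{i\le j}x_i(D_i-1)/i$. Lemma 2 applies to $X_j$ with $x^*\le C/d_j$ and $\omega^2\le C/d_j$. Expanding the logarithms and using (15), we get
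$$\log U_j=-2X_j+O(1/d_j)\quad(j\le J),\qquad\log U_{J+1}=-2X_J+O(1/d_J),$$
with deterministic bounds on the errors. Also $U_j\le1/\Lambda_j\le CT^2$. Treating the cases $|X_j|\le1$ and $|X_j|>1$ separately gives
$$(1-\sqrt{U_j})^2\le X_j^2+C\Big(|X_j|^3+\frac{|X_j|}{d_j}+\frac1{d_j^2}+T^2X_j^{16}\Big).$$
Since $T^2\le d_j^6$, Lemma 2 shows that for each $\eta>0$,
$$E_j(1-\sqrt{U_j})^2\le(c+\eta)\sum_{i\le j}\frac{x_i^2}i+C_\eta d_j^{-3/2}.$$
By (16), $\sum_{j\le J}\lambda_jd_j^{-3/2}=O(T^{-7/6})$. The same division into cases gives
$$EU_{J+1}\le C+CT^2EX_J^{16}\le C,$$
so $EZ_{J+1}=O(T^{-4/3})$. Substitute these bounds and (17) into (18). As $\eta$ is arbitrary, every sampler satisfies
$$\sum_{j\le J}\lambda_jE_j[1/G_j]\ge1-\frac{c\bar f+o(1)}T.\tag{19}$$

Suppose that (I) fails. Then, for some $z>0$ and infinitely many $M$, there is a sampler with $R_j\ge1+\delta_j$ for all $j\le M$, where $\delta_j=c(f(t_j)+z)/T$. By (6),
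$$E_j[1/G_j]\le1-\Big(1-\frac1{\kappa_j}\Big)\frac{\delta_j}{1+\delta_j}=1-\delta_j+O\Big(\frac1{T^2}+\frac1{T\sqrt j}\Big).$$
By (16), $\sum_j\lambda_j/\sqrt j=O(1/T)$. So (17) shows that the left side of (19) is at most $1-(c\bar f+cz+o(1))/T$. This contradiction proves (I).

*Proof of (II).* Extend $x$ to $[0,2]$ by setting $x(t)=x(1)$ for $t>1$. For $m\le M^2$, put $x_m=x(t_m)/T$ and $X_m=\sum_{j\le m}x_j(D_j-1)/j$. Write $X=X_{M^2}$, so that
$$T\,E_mX=\sum_{j\le M^2}x(t_j)\frac{\Gamma(m,j)}j .$$
By Lemma 1(iii), there is a constant $C_2\ge1$ such that
$$T\,E_mX\ge cx(t_m)+1-C_2\qquad(m\le M).\tag{20}$$
Fix $\varepsilon\in(0,1)$. By the same lemma and the uniform continuity of $x$, there is an $m_0$ such that, for all large $M$,
$$T\,E_mX\ge cx(t_m)-\varepsilon\qquad(m_0<m\le M).\tag{21}$$
Indeed, for large $\rho$ and $m_0$ the terms with $j\notin[m/\rho,\rho m]$ have arbitrarily small absolute sum, and the other terms have $|t_j-t_m|\le(\log\rho)/T$. Enlarge $m_0$ so that $\kappa_m/(\kappa_m-1)\le1+\varepsilon$ for $m>m_0$.

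Take $H$ from Lemma 3, with $\varepsilon/C_2$ in place of $\varepsilon$. It does not depend on $M$, and the error terms below may depend on it. Set
$$N=X+C_2H/T,\qquad N_m=E[N|\mathcal F_m].$$
Let $Q$ be the law of $(Y_1,\ldots,Y_M)$ under the probability whose $P$-density is proportional to $\max(1+N,1/2)$. Lemma 2 applies with $x^*\le C/T$ and $\omega^2\le C/T$. Since $EN=0$ and $(-\frac12-N)_+\le8N^4$, the normalizing constant is $1+O(T^{-2})$.

For all real $w$,
$$\frac1{\max(1+w,1/2)}\le1-w+w^2+2|w|^3 .$$
Also, $E[\max(1+N,1/2)|\mathcal F_m]\ge\max(1+N_m,1/2)$. Therefore
$$E_m[1/G_m]\le\big(1+O(T^{-2})\big)\big(1-E_mN_m+E_mN_m^2+2E_m|N_m|^3\big).\tag{22}$$

Using Lemma 1(i) for $m<j<2m$ and (8) for $j\ge2m$, we find
$$|N_m-X_m|\le\frac CT\Big(1+\frac{W_m^2}m+\|H\|_\infty\Big).$$
By (5), this is $O(1/T)$ in $L^3(P_m)$. Moreover, $T\sum_{j\le m}x_j^2/j-y(t_m)\to0$ uniformly in $m\le M$. Lemma 2 now gives
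$$E_mN_m^2\le\frac{cy(t_m)+o(1)}T,\qquad E_m|N_m|^3=O(T^{-3/2}).$$
Since $D_m$ is $\mathcal F_m$-measurable, $E_mN_m=E_mX+C_2E_mH/T$.

Put $r_m=1-E_m[1/G_m]$, and note that $x-y\ge f$. For large $M$, (21) and (22) yield
$$Tr_m\ge cf(t_m)-3\varepsilon\qquad(m_0<m\le M).$$
For $m\le m_0$ we have $E_mH=1$ and $y(t_m)\to0$. So for large $M$, (20) and (22) yield
$$Tr_m\ge cx(t_m)-cy(t_m)+\tfrac12\ge\max(0,cf(t_m)).$$
Finally, (6) gives
$$R_m(Q)=\Big(1-\frac{\kappa_mr_m}{\kappa_m-1}\Big)^{-1}\ge1+\frac{\kappa_m}{\kappa_m-1}\,r_m .$$
Hence $T(R_m(Q)-1)\ge cf(t_m)-C\varepsilon$ for all $m\le M$, with $C$ independent of $\varepsilon$. This proves (II). □

As an example with unequal gains, take $f(t)=zt$ with $z>0$. Then $x(t)=\sqrt z\tan(\sqrt z\,t)$, which blows up at $\pi/(2\sqrt z)$. Subtracting $\varepsilon$ from $f$ delays the blow-up by $\varepsilon/z$. So the requirement
$$R_m(Q)\ge1+\frac{w\log m}{\log^2M}-o\Big(\frac1{\log M}\Big)\qquad\text{uniformly in }m\le M$$
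can be met when $w<\pi^2\log2$, and cannot be met when $w>\pi^2\log2$.

Under (A), then, state dependence can remove the factor $\sqrt m$ from any one row of the table. No distribution on paths can reduce the variance of Glynn's estimator in every row by more than a fraction $(4+o(1))/\log_2M$, and this fraction is attained.
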